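# Beyond Online Vertex Cover: A Dichotomy for Chasing Boolean Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online problems on weighted Boolean variables in which constraints arrive and expire, and flipping a variable costs its weight. Online vertex cover is the case of clauses $x\vee y$. Let $W$ be the total weight, with every weight at least $1$. For arbitrary hard and soft constraints on two variables, we prove that there is a randomized $O(\log^{12}W)$-competitive algorithm. The bound holds whenever the cost is a nonnegative submodular function of the set of true literals. We then classify all finite Boolean constraint languages containing the unit clauses. Three families have polylogarithmic competitive ratio, and every other language has ratio at least $2^{\Omega(\sqrt{\log W})}$. The same three families are exactly those that admit learning-augmented algorithms with consistency $1+\lambda$ and polylogarithmic robustness.

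## 1 Introduction

In online vertex cover, each vertex is a Boolean variable, each edge is a clause $x\vee y$, and making a variable true costs its weight. Lu, Ren, and Liu (2026) showed that this problem inherits the learning-augmented guarantees of ski rental. On general graphs, their algorithm is $(1+\lambda)$-**consistent** with the advice and $(1+1/\lambda)$-**robust** against the optimum. They contrast this with the weaker bounds known for general covering, and suggest submodular objectives as a next step.

Their analysis relies on monotonicity: selecting a vertex never breaks a constraint. This fails as soon as two devices conflict, one service depends on another, or two jobs must run on different machines. Decisions must then be revised, and the problem becomes a metrical task system on $2^n$ states.

In this setting, consistency can be added to any competitive algorithm by standard methods. The obstacle is robustness. The general bound for task systems is $O(n^2)$. Maintaining and rounding a fractional solution does not help, since the all-$\frac12$ vector satisfies the linear relaxation of every clause with two literals. We therefore ask:

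> *Which Boolean constraints admit online guarantees close to those of vertex cover? Is it enough that every constraint has two variables?*

**Our Contributions.** We answer both questions up to polylogarithmic factors. For unit weights, $W=n$.

1. We prove a randomized $O(\log^{12}W)$ competitive ratio for arbitrary constraints on two variables (Theorem 3). This covers fully dynamic 2-SAT, 2-coloring, Min-UnCut, and Min-2CNF-Deletion. Arbitrary nonnegative submodular costs may be added.
2. We prove a dichotomy for finite Boolean languages with unit clauses (Theorem 5). The ratio is polylogarithmic if the language can be written with two-literal clauses, with positive clauses and implications, or with negative clauses and implications. Otherwise it is at least $2^{\Omega(\sqrt{\log W})}$.
3. For the three easy families, we obtain consistency $1+\lambda$ with polylogarithmic robustness (Corollary 1).

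All bounds are information-theoretic. The lower bounds need no complexity assumption, and the algorithms are not claimed to be efficient. As is usual for task systems, competitive ratios allow an additive term independent of the requests.

**Our Techniques.** By the minimax theorem, we may treat the optimal solution as a hidden random process. Its posterior marginals move too much to be followed directly. We track them lazily, keeping the error Lipschitz in the posterior probability that two variables differ. A matrix entropy pays for the movement, in the spirit of the lower bound of Kerenidis and de Wolf (2004) for two-query locally decodable codes.

Marginals near $\frac12$ still do not determine an assignment. We break these ties with Bourgain's embedding of the posterior metric. Its coordinates can be stabilized by a rule that runs *backward* in time. This rule is not online, but it defines a second hidden process, which we track in turn.

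For the lower bounds, we show that every remaining language can express either a good linear code or local decoding of a Reed–Muller code. Revealing one symbol then forces many variables to change.

## 2 Related Work

**Online Vertex Cover and Covering.** Wang and Wong (2015) obtained ratio $e/(e-1)$ for one-sided bipartite arrivals and about $1.901$ for fractional covers under general vertex arrivals. Lu, Xiao, and Fang (2026) proved the latter tight, and showed that $2$ is optimal for integral covers. Bhattacharya et al. (2023) chase fractional packing and covering constraints with logarithmic ratio, allowing slight violations. For covering clauses of unbounded width on $n$ variables, Doron-Arad and Naor (2026) proved an $\Omega(\sqrt n)$ lower bound.

**Task Systems and Chasing.** On $s$ states, the deterministic ratio is $2s-1$ (Borodin, Linial, and Saks 1992). The randomized ratio is $O(\log^2s)$ (Bubeck et al. 2021), and is $\Omega(\log s)$ on every metric (Bubeck, Coester, and Rabani 2023). Convex costs in dimension $n$ admit ratio $O(n)$ (Sellke 2020; Argue et al. 2021). Buchbinder, Naor, and Wajc (2025) chase submodular *maximization* objectives, and Christianson, Shen, and Wierman (2023) study task systems with advice.

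The closest nonconvex result is the $\Theta(\log n)$ ratio for 2-recoloring under edge insertions (Azar et al. 2023). We know of no earlier subpolynomial ratio for that problem when edges may also expire.

**Classification of Boolean Constraints.** Khanna et al. (2001) classified the offline approximability of Boolean constraint problems. Our three families appear in their classification, and their minimum-deletion problems have polylogarithmic approximations (see also Agarwal et al. 2005). Here the same families arise from lack of information alone.

## 3 Preliminaries

**Model.** There are $n$ variables with weights $w_i\ge1$ and total weight $W\ge2$. Let $\mathcal L$ be the set of $2n$ literals, each with the weight of its variable. We identify an assignment with its set $S\subseteq\mathcal L$ of true literals. At time $t$, the algorithm sees a request $f_t$ and chooses $S_t$. It pays $f_t(S_t)$ plus the weight of the flipped variables.

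**Requests.** A *language* $\Gamma$ is a finite set of Boolean relations that includes the two unit clauses. A $\Gamma$-request is a weighted list of constraints from $\Gamma$, and its cost is the total weight violated.

A request is *literal-submodular* if it is the restriction to assignments of a nonnegative submodular function on $2^{\mathcal L}$. The clause $\ell\vee\ell'$ is violated exactly when $\neg\ell\in S$ and $\ell'\notin S$, which is a directed cut function. Every sum of nonnegative two-variable costs is therefore literal-submodular.

Hard constraints are allowed if each request is satisfiable. We replace them by constraints whose weight exceeds $2W$ plus the largest soft cost. An algorithm that would violate one can instead visit a feasible assignment and return, at no greater cost. Hence we assume that costs are finite.

**Advice and Performance Measures.** The adversary is oblivious. An algorithm is $r$-competitive if $\mathbb E[\mathrm{ALG}]\le r\cdot\mathrm{OPT}+C$, where $C$ does not depend on the requests. Advice suggests an assignment at each step, and following it costs $\mathrm{ADVICE}$. An algorithm is $r$-robust if it is $r$-competitive for all advice. It is $c$-consistent if $\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{ADVICE}$.

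Proofs of all lemmas appear in the supplementary material.

**Lemma 1.** *Suppose that for every finitely supported distribution on request sequences, some online algorithm has expected cost at most $r\,\mathbb E[\mathrm{OPT}]+C$. Then a single randomized algorithm has expected cost at most $r\cdot\mathrm{OPT}+C$ on every sequence.*

**Hidden Processes.** Let $U$ be a finite set with weights at least $1$, and write $\|x\|=\sum_iw_i|x_i|$. Fix a filtration $(\mathcal F_t)$ with a finite horizon, after which all processes stay constant. A *hidden process* is a random sequence $X_t\subseteq U$, not necessarily adapted. Its posterior marginals and posterior pseudometric are
$$p_t(i)=\Pr[i\in X_t\mid\mathcal F_t],\qquad d_t(i,j)=\Pr[\mathbf 1_{X_t}(i)\ne\mathbf 1_{X_t}(j)\mid\mathcal F_t].$$
For a sequence of vectors, let $\operatorname{mv}(x)=\mathbb E\sum_t\|x_{t+1}-x_t\|$. For a sequence of sets, we use their indicator vectors.

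**Lemma 2.** *For every $\delta\in(0,1)$, time can be divided into epochs that begin at stopping times, with the following properties. Let $\tilde X_t$ be the value of $X$ at the start of the current epoch. Then $\Pr[\tilde X_t\ne X_t\mid\mathcal F_t]\le\delta$ and $\operatorname{mv}(\tilde X)\le\operatorname{mv}(X)$. The expected number of epochs after the first is at most $\operatorname{mv}(X)/\delta$.*

## 4 Tracking a Hidden Solution

This section proves the tool on which all our upper bounds rest.

**Theorem 1.** *Let $X$ be a hidden process on a set of total weight $N$. Let $\sigma,\delta\in(0,1)$ and $L=\log_2(2N/\delta)$. There are adapted vectors $x_t$ such that $u_t=x_t-p_t$ always satisfies*
$$|u_t(i)-u_t(j)|\le\sigma d_t(i,j)+\delta,$$
*and $\operatorname{mv}(x)=O(L^4/\sigma+\sigma L^6)\cdot(\operatorname{mv}(X)+N)$.*

**Algorithm Description.** Apply Lemma 2 with parameter $\delta/4$. Replacing $X$ by $\tilde X$ changes each marginal and distance by at most $\delta/4$, so it suffices to track $\tilde X$ with additive error $\delta/4$.

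Let $T$ be the power of two in $[N/\delta,2N/\delta)$, and group the epochs into *runs* of $T$ epochs. The expected number of runs is at most $1+4\operatorname{mv}(X)/N$.

Fix a run. Let $X^1,\dots,X^T$ be the values of $\tilde X$ in its epochs, repeating the last value if the input ends early, and put $X^0=\emptyset$. The posterior distribution $\mu_t$ of this tuple is a martingale. For a distribution $\mu$ and an epoch index $h$, write
$$p_i=\Pr_\mu[i\in X^h],\qquad \pi_{ij}=\Pr_\mu[i\in X^h,\ j\notin X^h],\qquad d_{ij}=\pi_{ij}+\pi_{ji}.$$
These quantities are linear in $\mu$.

Set $J=\lceil\log_2(2/\delta)\rceil$, $A=\ln(2^{J+3}N)$, and $\Lambda=2JA/\sigma$. For $k=0,\dots,J$, set
$$R_k=2^{-k},\qquad r_k=R_k/\Lambda,\qquad \sigma_k=\sigma k/J.$$
Given $v\in\mathbb R^U$ and prices $a^k,b^k\in\mathbb R_{\ge0}^U$, put $u=v-p$ and define flows
$$m^k_{ij}=w_iw_j\exp\Big(\frac{u_i-u_j-\sigma_kd_{ij}-a^k_i-b^k_j}{r_k}-A\Big).$$
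Let
$$\Phi_h(x,\mu)=\min_{v,a,b}\Big\{\tfrac14\|v-x\|+\sum_{k=0}^J\Big(\|a^k\|+\|b^k\|+r_k\sum_{i,j}m^k_{ij}\Big)\Big\}.\tag{1}$$
The objective is convex and coercive, so the minimum is attained.

The algorithm starts each run at $p$ plus a constant vector, chosen so that the jump from the previous run costs $O(N)$. At every later step, it moves to a minimizing $v$ in (1) for $x=x_{t-1}$, the current posterior, and the current epoch.

**Analysis.** The first lemma gives the required accuracy, since $\sigma_J=\sigma$ and $Ar_J\le\delta/4$.

**Lemma 3.** *At a minimizer of (1), row $i$ and column $i$ of each $m^k$ each sum to at most $w_i$. Moreover, $u_i-u_j\le\sigma_kd_{ij}+Ar_k$ for all $i,j,k$.*

New information can increase $\Phi$ in expectation. We pay for this with two other potentials.

For the first, let $\varphi_k(z)=z+R_kA(1-e^{-z/(R_kA)})$ and $\psi^k_{ij}=\varphi_k(\pi_{ij})+\varphi_k(\pi_{ji})$. Define
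$$\Theta_{k,h}(\mu)=\min_Q\sum_{i,j}Q_{ij}\Big(\psi^k_{ij}+R_k\ln\frac{Q_{ij}}{w_iw_j}\Big),$$
where $Q\ge0$ has row sums and column sums $w$. Jensen's inequality and the diagonal choice of $Q$ give $-R_kN\ln N\le\Theta_{k,h}\le0$.

For the second, let $\Delta$ be the random vector with entries
$$\Delta_{i,I}=\sqrt{w_i}\,\big(\mathbf 1_{X^{h'}}(i)-\mathbf 1_{X^{h}}(i)\big),$$
where $I=(h,h']$ ranges over the dyadic intervals of $(0,T]$. Put $K=\mathbb E_\mu[\Delta\Delta^{\mathsf T}]$, $H=1+\log_2T$, and $\kappa=2^{-J}/(2H)$. Define
$$\Psi(\mu)=-\operatorname{Tr}\big[(K+\kappa I)\ln(I+K/\kappa)\big].$$
Since $\operatorname{Tr}K\le2TN$, we have $-O(L)\operatorname{Tr}K\le\Psi\le0$. The triangle inequality on each dyadic level gives
$$\operatorname{Tr}K\le H\cdot\mathbb E_\mu\sum_{h=1}^T w(X^h\triangle X^{h-1}).\tag{2}$$

**Lemma 4.** *There are positive $B_1=O(L^3/\sigma)$ and $B_2=O(\sigma L^4)$ such that, for every $x$ and $h$, the function*
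$$G_h(x,\mu)=\Phi_h(x,\mu)+B_1\sum_k\Theta_{k,h}(\mu)+B_2\Psi(\mu)$$
*is concave in $\mu$.*

*Proof of Theorem 1.* We split each step of a run into three changes.

First, the posterior is updated. By Lemma 4, this does not increase $G$ in conditional expectation.

Second, the epoch may advance from $h$ to $h+1$. Let $\rho_i=\Pr_\mu[i\in X^h\triangle X^{h+1}]$. Then $p_i$ changes by at most $\rho_i$, while $d_{ij}$ and $\pi_{ij}$ change by at most $\rho_i+\rho_j$. Raising every price at $i$ by $2\rho_i$ shows that $\Phi$ increases by at most $4(J+1)\|\rho\|$. Keeping $Q$ fixed shows that each $\Theta_k$ increases by at most $8\|\rho\|$. Thus $G$ increases by $O(L^4/\sigma)\|\rho\|$, and $\|\rho\|$ is the conditional expected movement of $\tilde X$ at this step.

Third, the algorithm moves from $x$ to $v$. By (1), this decreases $G$ by at least $\frac14\|v-x\|$.

At the start of a run, $G\le N$. We stop the run just after the posterior update that ends it. By (2), the expected value of $-G$ at that moment is at most $O(L^4/\sigma+\sigma L^6)$ times the sum of $N$ and the expected movement of $\tilde X$ in the run. Summing over steps and then over runs proves the theorem. ∎

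## 5 Two-Variable Constraints with Advice

By Lemma 1, we may fix a distribution on inputs. Let $S^*_t$ be an optimal solution of the realized input, regarded as a hidden process on $\mathcal L$. The filtration records the requests and the random bits used so far. Write $M=\operatorname{mv}(S^*)$.

Let $D=\lceil C\log_2W\rceil$ for a sufficiently large constant $C$, and put
$$\delta=2^{-D},\qquad\sigma=\frac1{16D^2}.$$
Call $v\in\mathbb R^{\mathcal L}$ *balanced* if $v(\ell)+v(\neg\ell)=1$ for all $\ell$. Call it *faithful* to a random set with marginals $p$ and pseudometric $d$ if $u=v-p$ satisfies
$$|u(\ell)|\le\sigma,\qquad |u(\ell)-u(\ell')|\le\sigma\big(d(\ell,\ell')+\delta\big).$$
After a small correction, faithful vectors have cheap level sets.

**Lemma 5.** *There is a map $\operatorname{snap}:\mathbb R^{\mathcal L}\to\mathbb R^{\mathcal L}$ that is nonexpansive in $\|\cdot\|$, preserves balance, and changes each coordinate by at most $2\delta W$. If $v$ is faithful to $X$, then every nonnegative submodular $f$ satisfies*
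$$\int_{3\sigma}^{1-3\sigma}f(\{\operatorname{snap}(v)>\theta\})\,d\theta\le6\,\mathbb E f(X).$$

A level set need not be an assignment, because both literals of a variable may sit at $\frac12$. The next theorem resolves all such ties.

**Theorem 2.** *For some $k=O(D^2)$ and $\gamma=\Theta(D^{-4})$, there are adapted balanced vectors $v^0_t,\dots,v^k_t$ such that:*

1. *each $v^j_t$ is faithful to the posterior of $S^*_t$;*
2. *for every $t$ and $\ell$, some $j$ has $|v^j_t(\ell)-\frac12|\ge2\gamma$;*
3. *$\operatorname{mv}(v^j)=O(D^6)(M+W)$ for each $j$.*

*Proof.* Put $\xi=\delta^2$ and $T=\lceil W/\xi\rceil$. Apply Lemma 2 to $S^*$ with parameter $\xi$, obtaining $\tilde S$.

*Step 1: coordinates that separate opposite literals.* We divide time into phases. The *points* of a phase are the pairs $\alpha=(\ell,h)$, where $h$ is the epoch in which the phase starts or one of the next $T-1$ epochs. The value of $\alpha$ is the truth value of $\ell$ in $\tilde S$ during epoch $h$, or during the last epoch if $h$ never begins. Write $\neg\alpha=(\neg\ell,h)$.

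Let $d_t(\alpha,\alpha')$ be the posterior probability that the two values differ. Each such distance is a martingale, and $d_t(\alpha,\neg\alpha)=1$. The number of points is $m=2nT$, so $\log m=\Theta(D)$.

We use Bourgain's lemma (Bourgain 1985; Linial, London, and Rabinovich 1995). Choose $s$ uniformly from $\{1,\dots,\lceil\log_2m\rceil\}$, and put each point in a set $A$ independently with probability $2^{-s}$. For every pseudometric $d\le1$, with the convention $d(\alpha,\emptyset)=1$,
$$\mathbb E\,|d(\alpha,A)-d(\alpha',A)|=\Omega\big(d(\alpha,\alpha')/\log m\big).$$
Hence there is $\beta=\Theta(1/D)$ such that, for a pair at distance $1$, this difference is at least $3\beta$ with probability at least $3\beta$.

At the start of the phase, draw $k$ such sets independently, and put $g^j_\alpha(t)=1-d_t(\alpha,A_j)$. Each $g^j_\alpha$ is a submartingale in $[0,1]$. Call the sets *separating* at time $t$ if every $\alpha$ has some $j$ with $|g^j_\alpha(t)-g^j_{\neg\alpha}(t)|\ge\beta$.

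Place a checkpoint at the start of the phase, and whenever some distance has changed by more than $\beta$ since the last checkpoint. Checkpoints do not depend on the sets. By orthogonality of martingale increments, their expected number is at most $1+m^2/\beta^2$. A gap of $3\beta$ at a checkpoint remains at least $\beta$ until the next one. So, for a suitable $k=O(D^2)$, the sets ever fail to be separating with probability at most
$$(1+m^2/\beta^2)\,m\,(1-3\beta)^k\le\tfrac14.$$
Resample until the sets are separating at the start of the phase. The failure probability is then at most $\frac12$.

A new phase begins as soon as the sets are not separating or the epoch index leaves its range. The second event occurs at most $M/(\xi T)\le M/W$ times in expectation. The expected number of phases is therefore at most $2(1+M/W)$.

*Step 2: backward stabilization.* Fix a phase and an index $j$, which we omit from the notation. Put $\varepsilon=\beta/8$. At the last step of the phase, set $\phi_\alpha=g_\alpha$. At earlier steps, let $\phi_\alpha(t)$ be the point of $[g_\alpha(t)-\varepsilon,g_\alpha(t)+\varepsilon]$ nearest to $\phi_\alpha(t+1)$. All these values lie in $[0,1]$, and backward induction gives
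$$|\phi_\alpha(t)-\phi_{\alpha'}(t)|\le\max_{s\ge t}d_s(\alpha,\alpha').$$
Doob's maximal inequality, integrated over levels in $[\xi^2,1]$, yields
$$\mathbb E\big[\,|\phi_\alpha(t)-\phi_{\alpha'}(t)|\;\big|\;\mathcal F_t\big]\le3D\,d_t(\alpha,\alpha')+\xi^2.\tag{3}$$

Fix a literal $\ell$, and let $\alpha_t$ be its point in the current epoch. Write $g(t)=g_{\alpha_t}(t)$ and $y(t)=\phi_{\alpha_t}(t)$. We bound the variation of $y$ by comparing it with a forward path $z$. Start $z$ at $g$, and let $z(t+1)$ be the point within $\varepsilon$ of $g(t+1)$ nearest to $z(t)$. With $\Pi=z^2-2zg\in[-1,1]$, we have
$$2\varepsilon|z(t+1)-z(t)|\le\Pi(t)-\Pi(t+1)-2z(t)\big(g(t+1)-g(t)\big),$$
and
$$g(t+1)-g(t)\ge g_{\alpha_t}(t+1)-g_{\alpha_t}(t)-d_{t+1}(\alpha_t,\alpha_{t+1}).$$
The path $z$ is adapted and nonnegative. Hence the sum of $z(t)(g_{\alpha_t}(t+1)-g_{\alpha_t}(t))$ over all $t$ in the phase has nonnegative expectation. Omitting its last term changes it by at most $1$. The expected variation of $z$ is thus $O(1/\varepsilon)(1+F)$, where $F$ is the expected number of flips of $\ell$ in $\tilde S$ during the phase.

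Let $e_t=\phi_{\alpha_t}(t+1)-y(t+1)$. Then $y(t)$ is the projection of $y(t+1)+e_t$ onto an interval containing $z(t)$. Consequently,
$$|y(t)-y(t+1)|+|y(t)-z(t)|\le|y(t+1)-z(t+1)|+|z(t+1)-z(t)|+2|e_t|.$$
This inequality telescopes. The term $e_t$ vanishes unless an epoch begins at $t+1$, and in that case (3) bounds it. Over all literals and epochs, the additive terms $\xi^2$ contribute $O(\xi^2W\cdot M/\xi)=O(M)$. Each change of phase costs $O(W)$. Summing over literals and phases gives
$$\operatorname{mv}(y^j)=O(D)(M+W).$$

*Step 3: tracking the stabilized coordinates.* Let $\zeta$ be an independent uniform number in $[0,1]$ that is never revealed. Define the hidden process $Y^j_t=\{\ell:y^j_\ell(t)>\zeta\}$. Its expected movement is $\operatorname{mv}(y^j)$, and its posterior marginals lie within $\beta/8$ of $g^j$. By (3) and Lemma 2, its posterior distances are at most $4D(d_t(\ell,\ell')+\xi)$, where $d_t(\ell,\ell')$ refers to $S^*$.

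Apply Theorem 1 with parameters $\sigma/4$ and $\xi$ to $S^*$ and to each $Y^j$, obtaining $x^0$ and $x^j$. Put $s^j(\ell)=x^j(\ell)-x^j(\neg\ell)$. For $j\ge1$,
$$|s^j(\ell)|\le2,\qquad|s^j(\ell)-s^j(\ell')|\le18D\big(d_t(\ell,\ell')+\xi\big).$$
Since the sets are separating, each $\ell$ has some $j\ge1$ with
$$|s^j(\ell)|\ge\beta-\beta/4-\sigma/4-\xi\ge\beta/2.$$
Finally, let $\eta=\sigma/(36D)$ and $\gamma=\eta\beta/8$, and define
$$v^0=\tfrac12+\tfrac12s^0,\qquad v^j=v^0+\eta s^j\quad(j\ge1).$$
These vectors are balanced. The error $v^0-p$ has magnitude at most $\sigma/4$, and its differences are at most $\sigma d/4+\xi$. Together with the bounds on $s^j$, this gives property 1. If $|s^j(\ell)|\ge\beta/2$, then $v^0(\ell)$ and $v^j(\ell)$ differ by at least $4\gamma$, which gives property 2. Theorem 1 multiplies movement by $O(D^6)$, and $\eta D\le1$, which gives property 3. ∎

**Algorithm Description.** As in the vertex cover algorithm of Wang and Wong (2015), one random threshold serves the whole input. Sample $\theta$ uniformly from $(0,\gamma)$. At each time $t$:

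1. Compute the vectors of Theorem 2, and set $\bar v^j=\operatorname{snap}(v^j_t)$.
2. For each literal $\ell$, find the first $j$ with $|\bar v^j(\ell)-\frac12|>\theta$.
3. Make $\ell$ true exactly when $\bar v^j(\ell)>\frac12$ for that $j$.

**Robustness and Consistency Analysis.** We first analyze the algorithm without advice.

**Theorem 3.** *Literal-submodular requests admit a randomized algorithm with*
$$\mathbb E[\mathrm{ALG}]=O(\log^{12}W)\cdot(\mathrm{OPT}+W).$$

*Proof.* Since $2\delta W\le\gamma$, the index in step 2 exists. By balance, the output $S_t$ is an assignment.

Put $P_j=\{\bar v^j>\frac12+\theta\}$ and $P'_j=\{\bar v^j\ge\frac12-\theta\}$. Then
$$S_t=P_0\cup\big(P'_0\cap(P_1\cup(P'_1\cap\cdots P_k))\big).$$
A nonnegative submodular function is subadditive under both union and intersection. Therefore $f_t(S_t)\le\sum_j(f_t(P_j)+f_t(P'_j))$, and Lemma 5 gives
$$\mathbb E_\theta f_t(S_t)\le\frac{6(k+1)}\gamma\,\mathbb E[f_t(S^*_t)\mid\mathcal F_t].$$

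A literal changes only if some $\bar v^j$ crosses one of the two thresholds. Since $\operatorname{snap}$ is nonexpansive, the expected movement is at most
$$W+\gamma^{-1}\sum_j\operatorname{mv}(v^j)=O(D^{12})(M+W).$$
As $M\le2\,\mathbb E[\mathrm{OPT}]$, Lemma 1 completes the proof. ∎

Wider clauses are also allowed if they all have the same sign.

**Theorem 4.** *Fix $b$. Requests made of positive clauses of width at most $b$, implications $x\to y$, and unit clauses admit ratio $O(\log^6W)$. The same holds with negative clauses in place of positive ones.*

*Proof.* Choose $C$ so that $3\sigma\le1/(4b)$. Sample $\theta$ uniformly from $[\frac1{4b},\frac1{2b}]$, and make a variable true when its coordinate in $\operatorname{snap}(v^0)$ exceeds $\theta$. The expected movement is at most $W+4b\operatorname{mv}(v^0)$.

Implications and unit clauses define a nonnegative submodular function of the true variables. By Lemma 5, their expected cost is at most $24b$ times that of $S^*$. If the algorithm violates a positive clause, each of its variables has posterior marginal at most $3/(4b)$. Then $S^*_t$ violates the clause with posterior probability at least $\frac14$. Lemma 1 now applies. The negative case is symmetric. ∎

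**Corollary 1.** *In the settings of Theorems 3 and 4, for every $\lambda\in(0,1)$ there is a $(1+\lambda)$-consistent and $O(\log^{12}W)$-robust algorithm. The additive term in its robustness bound is $O(W\log^{12}W+W/\lambda^2)$.*

*Proof.* Blum and Burch (2000) combine two algorithms for a task system of diameter $W$ at expected cost at most $1+\lambda/2$ times the smaller cost, plus $O(W/\lambda)$. Follow the advice until its cost would exceed $C'W/\lambda^2$, for a large constant $C'$. On the remaining requests, combine the advice with our algorithm. If this second stage is reached, the additive loss is at most $\frac\lambda2\mathrm{ADVICE}$. Both claims follow. ∎

**Remark 1.** Randomization and a logarithmic loss are both necessary. Hard implications $x_{i+1}\to x_i$ leave $n+1$ assignments arranged on a line. Soft implications $x_i\to x_{i+1}$ and unit clauses can charge each of them separately. The lower bounds for task systems then give $2n+1$ for deterministic algorithms and $\Omega(\log n)$ for randomized ones.

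## 6 Lower Bounds and the Dichotomy

We now show that no other language has a polylogarithmic ratio. Let $r_\Gamma(W)$ be the worst optimal randomized ratio for $\Gamma$-requests over weights of total at most $W$. Constants may depend on $\Gamma$.

**Theorem 5.** *Suppose one of the following families expresses every relation of $\Gamma$ as a conjunction:*

1. *clauses with at most two literals;*
2. *positive clauses, implications, and unit clauses;*
3. *negative clauses, implications, and unit clauses.*

*Then $r_\Gamma(W)=O(\log^{12}W)$. Otherwise $r_\Gamma(W)\ge2^{\Omega(\sqrt{\log W})}$, even if all constraints are hard.*

*Proof.* Replacing each constraint by its clauses changes costs by a constant factor. The upper bound therefore follows from Theorems 3 and 4.

For the lower bound, we use a standard consequence of Post's lattice (Post 1941; Creignou, Kolaitis, and Zanuttini 2008). A language that contains the unit clauses and lies in none of the three families defines one of
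$$x\oplus y\oplus z=0,\qquad \neg x\vee y\vee z,\qquad x\vee\neg y\vee\neg z$$
by conjunction, equality, and existential quantification. None of these relations forces two coordinates to be equal, so equalities can be removed by identifying variables. The last two cases are symmetric.

In each case we construct a random block of requests. Every request of the block has its own auxiliary variables of weight $1$. If there are $B$ auxiliary variables in total, each *main* variable receives weight $B$. An offline solution then pays at most $B$ per block for auxiliary variables. Repeating independent blocks removes the additive term, and Yao's principle lets us consider deterministic algorithms.

*The parity case.* Fix a binary linear code of dimension $k$, length $O(k)$, and distance $\Omega(k)$. Choose a uniform message $z$. Request $r$ requires the main variables to encode a message that agrees with $z$ in its first $r$ bits. This takes $O(k^2)$ parity constraints, so $W=O(k^4)$.

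The optimum holds the codeword of $z$ and pays $O(kB)$. At each request after the first, the algorithm must change its codeword with probability $\frac12$. It pays $\Omega(k^2B)$, which gives ratio $\Omega(W^{1/4})$.

*The clause $\neg x\vee y\vee z$.* Let $m$ be large, $k=2^m$, and $q=k^2$. The main variables are $X_{x,a}$ for $x\in\mathbb F_q^m$ and $a\in\mathbb F_q$. A block begins by requiring all of them to be false.

Enumerate $\{0,1\}^m$ as $x_1,\dots,x_k$. Choose a multilinear polynomial $P$ whose values at these points are independent and uniform. Request $r$ states:

> On every line through $x_r$, some univariate polynomial $g$ of degree at most $m$ has $g(x_r)=P(x_r)$, and $X_{x,g(x)}$ is true at every point $x$ of the line.

To encode this, give each candidate $g$ a variable that implies its main variables, and require the disjunction of the candidates on each line. Implications and long positive clauses can be written using $\neg x\vee y\vee z$ and unit clauses. Thus $W=q^{O(m)}=2^{O(m^2)}$. The optimum holds the graph of $P$ and pays $O(q^mB)$.

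Before request $r$, let $\Sigma(x)$ be the set of $a$ such that $X_{x,a}$ has been true since the start of the block. Suppose $\sum_x|\Sigma(x)|\le kq^m$. There are at least $q^{m-1}$ lines through $x_r$, and they partition the other points. On at least half of them, the lists at those points have total size at most $2kq$.

Fix such a line. Call a polynomial $g$ of degree at most $m$ *popular* if $g(x)\in\Sigma(x)$ for at least $q/2$ points $x\ne x_r$. Distinct polynomials agree in at most $m$ points. So $8k$ popular polynomials would cover at least $4kq-32mk^2>2kq$ list entries, and there must be fewer than $8k$ of them.

The value $P(x_r)$ is uniform and independent of earlier requests. With probability at least $1-8k/q\ge\frac12$, no popular polynomial takes this value at $x_r$. In that event, the algorithm must add at least $q/4$ entries on the line. Request $r$ therefore adds at least $q^m/16$ entries in expectation.

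Let $Z$ be the final number of entries. We have shown that $\mathbb EZ\ge\frac1{16}kq^m\Pr[Z\le kq^m]$. Also $\mathbb EZ\ge kq^m\Pr[Z>kq^m]$. Hence $\mathbb EZ\ge kq^m/17$. Each entry costs at least $B$, so the ratio is $\Omega(k)=2^{\Omega(\sqrt{\log W})}$. ∎

**Remark 2.** A robust algorithm run with fixed advice is competitive. By Corollary 1, the three families of Theorem 5 are thus exactly those in which consistency $1+\lambda$ is compatible with polylogarithmic robustness.

## 7 Conclusion

Two variables per constraint suffice for a polylogarithmic competitive ratio, without monotonicity or convexity. Among finite Boolean languages, the only other cases with such a ratio are the two covering families with implications.

The exponent $12$ is unlikely to be tight. It remains open whether the dependence on $W$ can be replaced by dependence on $n$, and whether Theorem 3 can be made efficient. Extending the classification to larger domains is a further question.

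## Supplementary Material

**Proof of Lemma 1.** On a finite set of inputs, there are finitely many deterministic online behaviors. The minimax theorem, with payoff $\mathrm{ALG}-r\cdot\mathrm{OPT}$, gives a randomized algorithm that meets the bound on that set.

A randomized algorithm specifies a distribution on assignments for each history. Algorithms thus form a compact product of simplices, and the bound on any one input is a closed condition. The finite intersection property completes the proof. ∎

**Proof of Lemma 2.** If an epoch begins at $\tau$, begin the next at the first $t>\tau$ with $\Pr[X_t\ne X_\tau\mid\mathcal F_t]>\delta$. Conditional on the information at that time, the expected movement of $X$ during $(\tau,t]$ exceeds $\delta$. These intervals are disjoint, which bounds the number of epochs. The movement bound is the triangle inequality. ∎

**Proof of Lemma 3.** Write $\operatorname{out}^k_i=\sum_jm^k_{ij}/w_i$ and $\operatorname{in}^k_i=\sum_jm^k_{ji}/w_i$. Let $O^k_i$ be the value of $\operatorname{out}^k_i$ when $a^k_i$ is replaced by $0$. Let $I^k_i$ be the value of $\operatorname{in}^k_i$ when $b^k_i$ is replaced by $0$. Optimality of the prices gives
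$$\operatorname{out}^k_i=\min(1,O^k_i),\qquad\operatorname{in}^k_i=\min(1,I^k_i),$$
and each equals $1$ if its price is positive. This proves the first claim. Optimality of $v$ gives $|F_i|\le\frac14$, where $F_i=\sum_k(\operatorname{out}^k_i-\operatorname{in}^k_i)$.

For the second claim we use a maximum principle on pairs, as in Ishii and Lions (1990). Fix $k$, let $(i,j)$ maximize $u_i-u_j-\sigma_kd_{ij}$, and suppose the maximum exceeds $Ar_k$.

For $l<k$, we have $u_i-u_j\ge\sigma_ld_{ij}$. The triangle inequality, applied term by term, gives $O^l_i\ge O^l_j$ and $I^l_i\le I^l_j$. These scales contribute nonnegatively to $F_i-F_j$.

For every $c$, maximality gives $u_c-u_i\le\sigma_kd_{ci}$ and $u_j-u_c\le\sigma_kd_{jc}$. Hence, for $l\ge k$, both $\operatorname{in}^l_i$ and $\operatorname{out}^l_j$ are at most $Ne^{-A}$.

Finally, $a^k_i=b^k_j=0$ would imply $m^k_{ij}>w_iw_j\ge w_i$, contradicting the first claim. So $\operatorname{out}^k_i=1$ or $\operatorname{in}^k_j=1$. Altogether,
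$$F_i-F_j\ge1-2(J+1)Ne^{-A}\ge\tfrac34,$$
which contradicts $|F_i|,|F_j|\le\frac14$. ∎

**Proof of Lemma 4.** Fix a line segment of distributions and an interior point $\mu$. Dots denote derivatives along the segment. An *$R$-matching* is a nonnegative matrix $m$, supported on pairs with $d_{ij}\le R$, whose row and column sums are at most $w$. Let $\bar\Theta_k$ be the objective defining $\Theta_{k,h}$, with $Q$ frozen at its optimum for $\mu$.

*Claim 1. Every $R_k$-matching satisfies $\sum m_{ij}(\dot p_i-\dot p_j)^2\le O(R_kA)\cdot(-\ddot{\bar\Theta}_k)$.*

Omit the index $k$. The optimal $Q$ is unique, symmetric, and positive. It has the form $Q_{ic}=s_is'_ce^{-\psi_{ic}/R}$. Since $\psi_{ii}=0$ and $\psi\ge d$,
$$Q_{ic}^2=Q_{ii}Q_{cc}e^{-2\psi_{ic}/R}\le w_iw_ce^{-2d_{ic}/R}.$$
So the distribution $q_i(c)=Q_{ic}/w_i$ gives mass at least $1-Ne^{-A}\ge\frac12$ to the ball $\{c:d_{ic}\le RA\}$. If $d_{ij}\le R$, then $|\psi_{ic}-\psi_{jc}|\le4R$ for all $c$, and so $q_i\le e^8q_j$.

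We always have $\ddot\psi_{ic}\le0$. When $d_{ic}\le2RA$,
$$-\ddot\psi_{ic}\ge\frac{\dot\pi_{ic}^2+\dot\pi_{ci}^2}{e^2RA}\ge\frac{(\dot p_i-\dot p_c)^2}{2e^2RA}.$$
Average the inequality $(\dot p_i-\dot p_j)^2\le2(\dot p_i-\dot p_c)^2+2(\dot p_j-\dot p_c)^2$ over the ball, with weights $q_i$. For $d_{ij}\le R$, this gives
$$(\dot p_i-\dot p_j)^2\le O(RA)\sum_c\big(q_i(c)|\ddot\psi_{ic}|+q_j(c)|\ddot\psi_{jc}|\big).$$
Multiplying by $m_{ij}$ and summing proves the claim.

*Claim 2. Every $R_k$-matching satisfies $\sum m_{ij}\dot d_{ij}^2\le8R_kH\cdot(-\ddot\Psi)$.*

This is the measurement inequality of Braunstein and Caves (1994), and we include the calculation. Diagonalize $P=K+\kappa I$, with eigenvalues $\nu_a$. Define $Y_{ab}=2\dot K_{ab}/(\nu_a+\nu_b)$, so that $\dot K=(PY+YP)/2$. The formula for the second derivative of a trace function gives
$$-\ddot\Psi=\sum_{a,b}\dot K_{ab}^2\,\frac{\ln\nu_a-\ln\nu_b}{\nu_a-\nu_b}\ge\sum_{a,b}\frac{2\dot K_{ab}^2}{\nu_a+\nu_b}=\operatorname{Tr}(YPY),$$
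where the quotient means $1/\nu_a$ if $\nu_a=\nu_b$.

Partition $(0,h]$ into at most $H$ dyadic intervals. Let $z_i$ have entry $w_i^{-1/2}$ at $(i,I)$ for these intervals, and $0$ elsewhere. Then $z_i^{\mathsf T}\Delta=\mathbf 1_{X^h}(i)$. For $z_{ij}=z_i-z_j$, we get $z_{ij}^{\mathsf T}Kz_{ij}=d_{ij}$. On the support of $m$, it follows that $z_{ij}^{\mathsf T}Pz_{ij}\le d_{ij}+2H\kappa\le2R_k$. By Cauchy–Schwarz,
$$\dot d_{ij}^2=(z_{ij}^{\mathsf T}PYz_{ij})^2\le2R_k\,z_{ij}^{\mathsf T}YPYz_{ij}.$$
The vectors $z_i$ are orthogonal, so
$$\sum m_{ij}z_{ij}z_{ij}^{\mathsf T}\preceq4\sum_i w_iz_iz_i^{\mathsf T}\preceq4HI.$$
The claim follows.

Now freeze a minimizer $(v,a,b)$ of (1). The second derivative of the resulting objective is at most
$$2\Lambda\sum_k\frac1{R_k}\sum_{i,j}m^k_{ij}\big((\dot p_i-\dot p_j)^2+\sigma^2\dot d_{ij}^2\big).\tag{4}$$
By Lemma 3, the part of $m^k$ on pairs with $d_{ij}\le R_k$ is an $R_k$-matching. If $d_{ij}>R_k$, then $k\ge1$, and Lemma 3 at scale $k-1$ gives
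$$u_i-u_j-\sigma_kd_{ij}\le2Ar_k-\sigma d_{ij}/J\le0.$$
Thus $m^k_{ij}\le w_iw_je^{-A}$. These remaining parts, multiplied by $1/R_k$ and summed over $k$, are entrywise at most $w_iw_j/N$. Together they form one more $R_0$-matching.

By the two claims, (4) is at most $-B_1\sum_k\ddot{\bar\Theta}_k-B_2\ddot\Psi$, for suitable $B_1=O(\Lambda A)$ and $B_2=O(\Lambda\sigma^2JH)$. Hence, at each interior point of the segment, the continuous function $G_h$ is touched from above by a smooth function whose second derivative there is nonpositive.

This implies concavity. Otherwise, subtract a chord that lies above $G_h$ somewhere, and add a small strictly concave quadratic vanishing at its endpoints. The result has an interior minimum. The correspondingly modified touching function has a local minimum there and a negative second derivative, which is impossible. ∎

**Proof of Lemma 5.**

*Step 1: the map.* Let $y=\operatorname{snap}(v)$ minimize
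$$\tfrac12\sum_iw_i(y_i-v_i)^2+\delta\sum_{i<j}w_iw_j|y_i-y_j|.$$
Uniqueness and symmetry show that balance is preserved. The optimality condition is $y_i=v_i-\delta\sum_jw_js_{ij}$, where $s_{ij}=-s_{ji}$ is a subgradient of $|\cdot|$ at $y_i-y_j$. Hence $|y_i-v_i|\le2\delta W$.

If $y_i>y_j$, then $s_{ic}\ge s_{jc}$ for all $c$, with difference $1$ for $c\in\{i,j\}$. Therefore
$$y_i-y_j\le(v_i-v_j-2\delta)^+.\tag{5}$$

For a second input $v'$ with output $y'$, put $\epsilon_i=\operatorname{sign}(y_i-y'_i)$. Monotonicity of subgradients gives $(s_{ij}-s'_{ij})(\epsilon_i-\epsilon_j)\ge0$. Subtract the two optimality conditions, multiply by $w_i\epsilon_i$, and sum. This yields $\|y-y'\|\le\|v-v'\|$.

*Step 2: perturbing a sum of samples.* Add an element $\top$ that always belongs to $X$ and an element $\bot$ that never does. On the cone of vectors with $x_\bot\le x_i\le x_\top$ for all $i$, define
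$$\hat f(x)=\int_{x_\bot}^{x_\top}f(\{i\in\mathcal L:x_i>\theta\})\,d\theta.$$
This is the homogeneous form of the Lovász extension (Lovász 1983). It is nonnegative, convex, positively homogeneous, and unchanged by adding a constant. Applying submodularity at each level gives $\hat f(x\vee x')+\hat f(x\wedge x')\le\hat f(x)+\hat f(x')$.

Let $X_1,X_2,\dots$ be independent copies of $X$, and put $Z_m=\sum_{r\le m}\mathbf 1_{X_r}$. Let $\mathcal A_m$ be the algebra of subsets of the enlarged ground set generated by $X_1,\dots,X_m$. For $Y\in\mathcal A_m$, both $Z_m\pm\mathbf 1_Y$ lie in the cone, since elements with count $0$ or $m$ share an atom with $\bot$ or $\top$. Define
$$\nu(Y)=\hat f(Z_m+\mathbf 1_Y)+\hat f(Z_m-\mathbf 1_Y)-2\hat f(Z_m).$$
This function is nonnegative, submodular, invariant under complementation, and zero at $\emptyset$. Obtaining complements from level sets in this way follows the slice idea of Berkowitz (1982).

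We now use an argument of Razborov (1992). Fix the samples, and let $Y,Y'$ be independent uniform members of $\mathcal A_{r-1}$. Then
$$Y''=(Y\cap X_r)\cup(Y'\cap X_r^c)=(Y\cup X_r^c)\cap(Y'\cup X_r)$$
is uniform in $\mathcal A_r$. Bound $\nu(Y'')$ by subadditivity in both representations, add the two bounds, and apply submodularity. This gives $\mathbb E\nu(Y'')\le\mathbb E\nu(Y)+\nu(X_r)$.

Every member of $\mathcal A_m$ is the symmetric difference of two uniformly distributed members. Also,
$$\nu(Y\triangle Y')\le\nu(Y\cup Y')+\nu(Y\cap Y')\le\nu(Y)+\nu(Y').$$
Hence $\max_Y\nu(Y)\le2\sum_{r\le m}\nu(X_r)$.

Write $\bar f=\mathbb Ef(X)$ and $F(m)=\mathbb E\hat f(Z_m)\in[0,m\bar f]$. Subadditivity of $\hat f$ gives $\mathbb E\nu(X_r)\le\bar f+F(m-1)-F(m)$. By telescoping, each range $(2^{k-1},2^k]$ with $k\ge1$ contains an integer $m_k$ with $F(m_k-1)-F(m_k)\le\bar f$.

Any $\mathcal A_{m_k}$-measurable $g$ with values in $[0,1]$ is a convex combination of indicators of sets in that algebra. So, even if $g$ depends on the samples,
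$$\mathbb E\hat f(Z_{m_k}+g)\le\mathbb E\max_Y\nu(Y)+2F(m_k)\le6m_k\bar f.\tag{6}$$

*Step 3: decomposing the error.* Let $u=v-p$. On the enlarged ground set, define $\bar u_i=\min_{j\in\mathcal L}(u_j+\sigma d_{ij})$. This function is $\sigma$-Lipschitz, takes values in $[-\sigma,2\sigma]$, and is within $\sigma\delta$ of $u$ on $\mathcal L$. Let $u^0=\min\bar u$. For $1\le k\le D$, let $u^k_i$ be the minimum of $\bar u$ on the atom of $\mathcal A_{m_k}$ containing $i$.

Let $\mathcal E$ be the event that, for all $k\le D$, every atom of $\mathcal A_{m_k}$ has diameter at most $4D/m_k$. A union bound gives $\Pr[\mathcal E^c]\le D(2n+2)^2e^{-4D}\le\delta$. On $\mathcal E$,
$$0\le u^k-u^{k-1}\le\frac1{Dm_k}.$$
For $k\ge2$ this follows from $m_k\le4m_{k-1}$, and for $k=1$ from $d\le1$. Put $g_k=Dm_k(u^k-u^{k-1})\mathbf 1_{\mathcal E}$ and
$$v'=u^0+\frac1D\sum_{k=1}^D\frac{\mathbb E[Z_{m_k}+g_k]}{m_k}=p+u^0+\mathbb E\big[(u^D-u^0)\mathbf 1_{\mathcal E}\big].$$
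By convexity and (6), $\hat f(v')\le6\bar f$. On $\mathcal L$, we have $|v'-v|\le\sigma\delta(8D+2)\le\delta$. Also $v'_\bot\le2\sigma$ and $v'_\top\ge1-\sigma$.

By (5), $y_i-y_j\le(v'_i-v'_j)^+$. So every nonempty proper level set of $y$ is a level set of $v'$, over an interval of thresholds at least as long. Since $|y-v'|\le\sigma$, the same holds for the level sets $\emptyset$ and $\mathcal L$ when the threshold for $y$ is restricted to $[3\sigma,1-3\sigma]$. The integral in the lemma is therefore at most $\hat f(v')\le6\bar f$. ∎
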